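\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,natbib,bm}
\usepackage{hyperref}

\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\proofof}[1]{\bigskip\noindent\underline{\textit{Proof of} \textbf{#1}.}\\}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Clustering univariate populations with a repulsive semi-hierarchical Dirichlet process: consistency under a moment condition}
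\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-hierarchical Dirichlet process of \cite{BGQ} was designed to find
which of several populations have the same distribution. Its authors left
consistency under homogeneity open and suggested that repulsion between the
populations might deliver it. We prove that it does, for univariate normal
mixtures with a normal-inverse-gamma base measure and a fixed number of samples
of comparable sizes. With a repulsion factor $\exp(-d^{-\tau})$, where $\tau>1$
and $d$ is a Wasserstein distance, the posterior recovers the true partition
almost surely whenever the populations have a finite moment of some positive
order. No density or Kullback--Leibler condition is required, and the error
bounds are uniform over suitably separated populations with a common moment
bound. In the same setting, the unmodified Bayes factor decays under
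heterogeneity with the optimal exponent, the Jensen--Shannon divergence. Neither
shared atoms nor repulsion can simply be dropped. In particular, the degeneracy
of the nested Dirichlet process causes inconsistency: it merges two finitely
supported populations whenever their Jensen--Shannon divergence is below one
third of its largest possible value.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian nonparametric models for partially exchangeable data are often used to
decide which of several populations are homogeneous. We ask when this decision
is correct in large samples. Homogeneity is a hypothesis about arbitrary
distributions, and classical tests such as that of Kolmogorov and Smirnov are
consistent whatever those distributions are. Our aim is a guarantee of nearly
the same scope for Bayesian mixture models.

To fix notation, let $\bm y_i=(y_{i1},\ldots,y_{iN_i})$, $i=1,\ldots,I$, be
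independent i.i.d.\ samples from probability measures $P_1,\ldots,P_I$ on $\R$,
and let $N=\sum_iN_i$. The true partition $\rho_0$ of $[I]=\{1,\ldots,I\}$ puts
$i$ and $i'$ in the same block exactly when $P_i=P_{i'}$. A prior that allows
ties among the population distributions induces a random partition $\rho$, and
we want its posterior to concentrate at $\rho_0$. For $I=2$ this means that the
Bayes factor $BF_{12}$ in favor of homogeneity tends to infinity if $P_1=P_2$
and to zero otherwise.

The basic prior of this type is the nested Dirichlet process (NDP) of
\cite{RDG}. \cite{CDLPR} showed that it is degenerate, in the sense that two
populations with one mixture component in common are forced to be identical.
This prompted several constructions in which different populations can share
atoms. Among them are the common atoms model \citep{DCGM}, the hidden
hierarchical Dirichlet process \citep{LPR}, and the semi-hierarchical Dirichlet
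process (semi-HDP) of \cite{BGQ}, henceforth BGQ. For $I=2$, BGQ show that
$BF_{12}\to0$ when the populations have different densities satisfying the
Kullback--Leibler conditions of \cite{WG}. They leave the homogeneous case open,
for lack of upper bounds on prior mass, and they end by proposing repulsion as a
way to obtain it. Their analysis also raises a second question. Degeneracy
concerns latent variables, and the Kullback--Leibler argument applies equally
well to the NDP. It is therefore unclear from that argument what a homogeneity
test gains from shared atoms.

Consistency under homogeneity has been proved for some finite-dimensional
models. \cite{HCGS} treat a P\'olya tree truncated at a fixed level. \cite{LD}
treat mixtures over a fixed finite set of shared kernels; they allow
misspecification, but their test fails for two populations with the same
projection onto the model. For Dirichlet process (DP) mixtures, \cite{BD} prove
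consistency under the alternative, and \cite{HRR} bound the marginal likelihood
from above when the truth is a finite mixture. \cite{CDW} obtain Wasserstein
contraction rates, including for DP mixtures with a deterministic bandwidth
sequence. Repulsion factors of the form we use come from non-local priors
\citep{JR} and repulsive mixtures \citep{PRD}, and \cite{NNJM} have recently
proposed a determinantal prior for clustering distributions. For betting
procedures with optimal growth of evidence in the two-sample problem, see
\cite{Ramdas}.

We work with the normal kernel and the normal-inverse-gamma base measure used by
BGQ, a fixed $I$, and sample sizes of the same order. Our first contribution is
to confirm the proposal of BGQ. With repulsion of order $\tau>1$, the posterior
of $\rho$ is strongly consistent for all $P_1,\ldots,P_I$ with a finite moment
of some positive order (Theorem~\ref{thm:rep}). The populations may be discrete,
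singular, or as heavy-tailed as the Cauchy law. We also determine, up to a
logarithm, the smallest separation that this posterior detects uniformly.

The second contribution concerns the semi-HDP without repulsion. Under the same
moment condition, $-N^{-1}\log BF_{12}$ converges to the Jensen--Shannon
divergence, which is the best exponent any test can have. Under homogeneity, the
log-evidence against the truth is at most of order $N^{1/3}(\log N)^3$
(Theorem~\ref{thm:BF}). Along the way we show that the posterior lies within
Wasserstein distance of order $N^{-1/3}(\log N)^2$ of the empirical distribution
for every polynomially bounded data set, and that the exponent $1/3$ is sharp
(Theorem~\ref{thm:contr}). These results, and the first one, also hold for the
common atoms model and the hidden hierarchical Dirichlet process.

The third contribution answers the question about degeneracy. We compute the
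exact exponent of the NDP Bayes factor for finitely supported populations. It
has the wrong sign for a wide range of clearly different pairs, all of which the
semi-HDP separates (Theorem~\ref{thm:ndp}). We also show, with a point mass,
that the semi-HDP without repulsion is not consistent over the whole class we
consider (Proposition~\ref{prop:point}). We do not determine the densities at
which that unmodified Bayes factor diverges.

Section~\ref{sec:model} describes the model and the idea of the proofs.
Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses
their limits. All proofs are in the Appendix.

\section{Assessing Homogeneity with Shared Atoms and Repulsion}\label{sec:model}

\subsection{Priors with shared atoms}

Let $k(\cdot\mid\theta)$ be the normal density with parameter
$\theta=(\mu,\sigma)\in\Theta=\R\times(0,\infty)$, and write
$p_F=\int k(\cdot\mid\theta)F(d\theta)$ for a finite measure $F$ on $\Theta$. We
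identify a density with the measure it defines, and write $Pf=\int f\,dP$. The
base measure is the normal-inverse-gamma law
\begin{equation}\label{eq:G0}
G_0(d\theta)\propto\sigma^{-2a-2}e^{-U(\theta)}\,d\mu\,d\sigma,\qquad
U(\theta)=\frac{b+\nu\mu^2}{\sigma^2},\qquad a,b,\nu>0 .
\end{equation}
BGQ use $a=b=1$ and $\nu=1/20$.

Given a partition $\rho$ of $[I]$, each block $S$ has a mixing measure $F_S$,
and the observations of the populations in $S$ are modeled as i.i.d.\ from
$p_{F_S}$. Let $\Pi_\rho$ be the prior of $(F_S)_{S\in\rho}$. The likelihood and
the marginal likelihood are
\[
L=\prod_{S\in\rho}\prod_{i\in S}\prod_{y\in\bm y_i}p_{F_S}(y),\qquad
m_\rho=\int L\,d\Pi_\rho .
\]
Bayes' formula defines the posterior $\Pi_\rho(\cdot\mid\bm y)$ for every data
set, with or without ties. We write $m_*$ for the marginal likelihood of the
partition into singletons, so that $BF_{12}=m_{\{\{1,2\}\}}/m_*$ when $I=2$.
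Under the semi-HDP,
\begin{equation}\label{eq:semi}
F_S\mid\kappa,\widetilde G\ \iid\ \mathcal D_{\alpha(\kappa G_0+(1-\kappa)\widetilde G)},
\qquad \widetilde G\sim\mathcal D_{\gamma G_0},
\end{equation}
where $\mathcal D$ denotes the law of a DP, $\alpha,\gamma>0$ are fixed, and
$\kappa\in[0,1]$ is fixed or random, independently of $\widetilde G$. We take the
two base measures of BGQ equal, as they do in their examples. They choose
$\kappa\sim Beta(a_\kappa,b_\kappa)$. Given $\rho$, the value $\kappa=1$ yields
the NDP, and $\kappa=0$ yields the hierarchical DP of \cite{TJBB}, which is the
conditional law under the hidden hierarchical DP.

Our positive results use only two properties, required for every $\rho$.
\begin{description}
\item[(C1)] $F_S=\sum_hW_{Sh}\delta_{\vartheta_h}$, where $h$ runs over a
countable set containing $1,2,\ldots$, and the $\vartheta_h$ are i.i.d.\ from
$G_0$, independently of the array of weights. Weights may be zero.
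\item[(C2)] There is $C_0$ such that, for all integers $N\ge2$ and
$1\le K\le N$ and all $w_{Sh}\ge0$ with $\sum_{h\le K}w_{Sh}\le1$ for each $S$,
\[
\Pi_\rho\big(W_{Sh}\ge(1-N^{-1})w_{Sh}\ \text{ for all }S\in\rho,\ h=1,\ldots,K\big)\ge N^{-C_0K}.
\]
\end{description}
Condition (C2) says that different blocks can put freely chosen weights on the
same atoms, at a polynomial cost per atom. The NDP violates it as soon as there
are two blocks.

\begin{prop}\label{prop:cond}
Conditions (C1) and (C2) hold for the semi-HDP whenever $\kappa<1$ has positive
prior probability. They also hold for the common atoms model, in which the
sequences $(W_{Sh})_{h\ge1}$ are independent stick-breaking sequences with
$Beta(1,\alpha)$ fractions, and hence for a single DP when $I=1$.
\end{prop}
The proof is in Appendix~\ref{app:cond}.

\subsection{The repulsive model}

We compare distributions through
\[
d(P,Q)=\int_\R\big|P((-\infty,x])-Q((-\infty,x])\big|\,\frac{dx}{\pi(1+x^2)} .
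\]
This is the Wasserstein distance after the line is mapped onto $(0,1)$ by the
Cauchy distribution function. It metrizes weak convergence, is convex in each
argument, and is at most the Kolmogorov distance. Integration by parts gives
\begin{equation}\label{eq:dual}
d(P,Q)=\sup\Big\{Pf-Qf:\ f\text{ Lipschitz},\ 0\le f\le1,\ |f'(x)|\le\frac1{\pi(1+x^2)}\Big\}.
\end{equation}

Fix $\beta>0$ and $\tau>1$, and let $g(t)=\exp(-\beta t^{-\tau})$, with
$g(0)=0$. The value $\tau=2$ corresponds to the usual inverse moment prior of
\cite{JR}. Let $\pi(\rho)>0$ be any weights on partitions. The repulsive prior
is
\begin{equation}\label{eq:rep}
\Pi^g(\rho,d\bm F)\ \propto\ \pi(\rho)\,\Pi_\rho(d\bm F)\prod_{\{S,S'\}}g\big(d(p_{F_S},p_{F_{S'}})\big),
\end{equation}
where the product is over pairs of distinct blocks of $\rho$. It does not depend
on the sample sizes. Normalizing separately for each $\rho$ would only change
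the weights $\pi(\rho)$. The repulsion acts on the mixture distributions because
different mixing measures can give the same location-scale mixture. As for any
non-local prior \citep{RT},
\begin{equation}\label{eq:post}
\Pi^g(\rho\mid\bm y)\ \propto\ \pi(\rho)\,m_\rho\,\Gamma_\rho ,
\end{equation}
where $\Gamma_\rho\le1$ is the mean of the product in \eqref{eq:rep} under
$\Pi_\rho(\cdot\mid\bm y)$.

\subsection{A penalized likelihood representation}\label{sec:idea}

The usual analysis compares each marginal likelihood with the true likelihood,
which need not exist here. We compare marginal likelihoods with one another
instead. Up to an error of order $N^{1/3}(\log N)^3$, the quantity $\log m_\rho$
is the maximum, over a set of finite mixtures, of the log-likelihood minus the
sum of $U(\theta)$ over the atoms in use; see \eqref{eq:laplace}. The penalty
may be of order $N$. Under (C2), however, each atom is charged only once, no
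matter how many blocks use it. Pooling the mixing measures of several blocks, or
copying one to several blocks, therefore leaves the penalty unchanged.

It remains to show that a near-maximizer is close to the empirical distribution.
For this we regard a normal variable as the endpoint of a Brownian path, and
stop the path when the penalty of the remaining normal law reaches a given
level. This splits wide components into narrower ones without changing the
density, and it leaves expensive components untouched. Reweighting the stopped
paths produces competing mixtures whose extra penalty is controlled regardless
of the data.

\section{Theoretical properties}\label{sec:theory}

Throughout, $I$ is fixed and $\min_iN_i\ge\lambda_0N$ for a fixed
$\lambda_0>0$. In limit statements the $N_i$ are functions of $N$, and the
samples are initial segments of infinite sequences. Let $\Phat_i$ be the
empirical distribution of $\bm y_i$ and $\Phat_S$ that of the pooled samples in
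$S$. Put
\[
\ell=\log N,\qquad r_N=N^{1/3}\ell^3 .
\]
The finite-sample bounds hold for all data such that
\begin{equation}\label{eq:window}
\max_{i,j}|y_{ij}|\le N^B,
\end{equation}
where $B\ge1$ is arbitrary but fixed. If $\int|y|^qdP_i\le M_q$ for all $i$ and
some $q>0$, we take $B=\max(1,3/q)$. Then \eqref{eq:window} fails with
probability at most $M_qN^{-2}$, so almost surely it holds for all large $N$.
The letters $c,C$ denote positive constants that may change from line to line.
They depend only on $I$, $\lambda_0$, $B$ and the prior. Finite-sample bounds
are asserted for $N$ above a threshold with the same dependence.

\subsection{Contraction for arbitrary data}

The first result concerns the model without repulsion. For $I=1$ it is a
statement about the standard DP mixture of normals.

\begin{theorem}\label{thm:contr}
Assume (C1) and (C2). For all data satisfying \eqref{eq:window}, every $\rho$,
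every $S\in\rho$ and every $0<t\le1$,
\begin{equation}\label{eq:contr}
\Pi_\rho\big(d(p_{F_S},\Phat_S)\ge t\mid\bm y\big)\le\exp\big(Cr_N-cNt^2/\ell\big).
\end{equation}
Moreover, there are distributions $P^{(N)}$ on $[0,1]$ such that, for all such
data,
\begin{equation}\label{eq:lowerrate}
\Pi_\rho\big(d(p_{F_S},P^{(N)})\le cN^{-1/3}\ell^{-2}\mid\bm y\big)\le e^{-N}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}. By \eqref{eq:contr}, the posterior
contracts at rate $N^{-1/3}\ell^2$ uniformly over sampling distributions with a
common moment bound. Sampling from $P^{(N)}$ shows that the exponent $1/3$
cannot be improved.

\subsection{The Bayes factor without repulsion}

When $N_i/N\to\lambda_i$, put $\lambda_S=\sum_{i\in S}\lambda_i$,
$\bar P_S=\sum_{i\in S}\lambda_iP_i/\lambda_S$, and
\[
J_\rho=\sum_{S\in\rho}\sum_{i\in S}\lambda_i\int\log\frac{dP_i}{d\bar P_S}\,dP_i .
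\]
This is a weighted sum of Jensen--Shannon divergences. It is always finite, and
it vanishes exactly when every block of $\rho$ is homogeneous.

\begin{theorem}\label{thm:BF}
Assume (C1) and (C2), and let $\rho$ be any partition.
\begin{description}
\item[(a)] Let $\delta_\rho$ be the largest value of $d(\Phat_i,\Phat_{i'})$
over $i,i'$ in a common block of $\rho$. For all data satisfying
\eqref{eq:window},
\[
\log(m_\rho/m_*)\le Cr_N-cN\delta_\rho^2/\ell .
\]
\item[(b)] If $P_i$ is constant on each block of $\rho$, then for every $x>0$,
\[
\Pp\big(\text{\eqref{eq:window} holds and }\log(m_\rho/m_*)\le-Cr_N-x\big)\le e^{-x}.
\]
\item[(c)] If each $P_i$ has a finite moment of some positive order and
$N_i/N\to\lambda_i$, then
\[
N^{-1}\log(m_\rho/m_*)\to-J_\rho\qquad\text{almost surely.}
\]
\end{description}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

Take $I=2$ and write $J=J_{\{\{1,2\}\}}$. For the present kernel and designs,
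part (c) replaces the Kullback--Leibler conditions in Proposition~3.4 of BGQ by
a moment condition, and it gives the exact exponent. This exponent is optimal.
For $0<J'<J$, consider the test that rejects homogeneity when \eqref{eq:window}
holds and $BF_{12}\le e^{-NJ'}$. By (b) its level over all homogeneous pairs is
at most $e^{-NJ'+o(N)}$, and by (c) its power tends to one. By Stein's lemma,
any test whose power at $(P_1,P_2)$ tends to one has level at least
$e^{-NJ-o(N)}$.

The theorem also supports the practical advice of BGQ, which is to retain
homogeneity unless the evidence against it is strong. Under the assumptions of
(c), rejecting when $\log BF_{12}<-\sqrt N$ gives, almost surely, the correct
answer for all large $N$ under either hypothesis.

\subsection{Consistency of the repulsive model}

With repulsion the posterior is consistent by itself, with no threshold that
depends on $N$. Define
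\[
t_N=(\ell/N)^{1/(2+\tau)},\qquad s_N=(N/\ell)^{\tau/(2+\tau)} .
\]

\begin{theorem}\label{thm:rep}
Assume (C1) and (C2), and consider the prior \eqref{eq:rep} with $\tau>1$.
\begin{description}
\item[(a)] If $P_1,\ldots,P_I$ are any probability measures on $\R$ with a
finite moment of some positive order, then $\Pi^g(\rho=\rho_0\mid\bm y)\to1$
almost surely. In particular, for $I=2$ the Bayes factor of the repulsive model
tends almost surely to infinity if $P_1=P_2$ and to zero otherwise.
\item[(b)] For each $q>0$ there are constants $C,c$ with the following property.
If $\int|y|^qdP_i\le M_q$ for all $i$, and $d(P_i,P_{i'})\ge Ct_N$ whenever
$P_i\ne P_{i'}$, then with probability at least $1-(M_q+1)N^{-2}$,
\[
\Pi^g(\rho\ne\rho_0\mid\bm y)\le e^{-cs_N}.
\]
\item[(c)] The separation in (b) is sharp up to a factor $\ell$. For $I=2$ there
are mixtures $P_1^{(N)},P_2^{(N)}$ of two fixed normal laws, at distance of
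order $t_N/\ell$, under which the posterior probability of homogeneity tends to
one in probability.
\end{description}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\subsection{Degeneracy, and the need for repulsion}

We now remove each ingredient in turn. Without shared atoms, a model that
separates two populations pays twice for every component they have in common.
This can outweigh the evidence that the populations differ.

\begin{theorem}\label{thm:ndp}
Let $I=2$ and $\kappa=1$ in \eqref{eq:semi}, as in the NDP. Let $P_1,P_2$ have
finite supports, let $N_i/N\to\lambda_i$, and put
$\mathcal E=-\lambda_1\log\lambda_1-\lambda_2\log\lambda_2$, which is the largest
possible value of $J$. Then
\[
N^{-1}\log BF_{12}\to\tfrac12(\mathcal E-3J)\qquad\text{almost surely.}
\]
Hence, if $0<J<\mathcal E/3$, the posterior probability of homogeneity tends to
one exponentially fast although $P_1\ne P_2$, with or without repulsion.
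\end{theorem}
The proof is in Appendix~\ref{app:neg}.

For example, take equal sample sizes, $P_1=0.8\delta_0+0.2\delta_5$ and
$P_2=0.2\delta_0+0.8\delta_5$. This is Scenario~III of BGQ with the component
variances set to zero. Here $J\approx0.193$ and $\mathcal E/3\approx0.231$, so
the NDP merges the populations, while the semi-HDP separates them at the optimal
rate. The contrast does not require exact ties. For each $N$ the Bayes factor is
continuous in the data. It therefore still diverges in probability under the NDP
if the point masses are replaced by normal laws whose variances tend to zero
fast enough with $N$. Thus the NDP is not uniformly consistent even over
well-separated pairs of two-component normal mixtures.
Theorem~\ref{thm:BF}(a) rules out this behavior for the semi-HDP.

Without repulsion, it is the homogeneous case that can fail.

\begin{prop}\label{prop:point}
Consider the semi-HDP with $\kappa\sim Beta(a_\kappa,b_\kappa)$ and no
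repulsion. If $I=2$, $N_1=N_2$ and $P_1=P_2=\delta_0$, then
$BF_{12}\to2^{a_\kappa+\gamma}$.
\end{prop}
The proof is in Appendix~\ref{app:neg}. With the hyperparameters of BGQ the
limit is $8$.

\section{Discussion}\label{sec:disc}

The two devices considered by BGQ protect against different errors. Shared atoms
prevent different populations from being merged, and repulsion prevents
identical populations from being split. For univariate normal mixtures with base
measure \eqref{eq:G0}, the two together recover the partition under a moment
condition. The proof needs no upper bound on the prior mass near the true
distribution, because the difficulty of fitting that distribution cancels
between partitions.

Several questions remain. We have not characterized the distributions at which
the unmodified Bayes factor diverges, and we do not know whether a repulsion of
order $\tau\le1$ suffices. We have kept $I$ fixed and the sample sizes
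comparable, and we have not studied posterior simulation for \eqref{eq:rep}. Our
results do not cover the latent nested processes of \cite{CDLPR}, in which shared
atoms have proportional weights across populations, so that (C2) fails. Finally,
the proof uses dimension one in an essential way: a component with a large
penalty must be narrow relative to $1+|\mu|$. In higher dimensions a component
can be thin in one direction and wide in another, and the stopping argument no
longer applies.

\appendix
\section{Proofs}

\subsection{The conditions on the prior}\label{app:cond}

\proofof{Proposition \ref{prop:cond}}
Write $\widetilde G=\sum_{h\ge1}v_h\delta_{\vartheta_h}$ in stick-breaking form.
Given $\kappa$ and $\widetilde G$, the $F_S$ are independent normalizations of
$\sum_hV_{Sh}\delta_{\vartheta_h}+\Xi_S$. Here the $V_{Sh}$ are independent gamma
variables with shapes $a_h=\alpha(1-\kappa)v_h$, and $\Xi_S$ is an independent
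gamma process with parameter $\alpha\kappa G_0$. The atoms of $\Xi_S$ are i.i.d.\
from $G_0$ and independent of its jumps. This gives (C1).

Choose $\kappa_0<1$ such that $\kappa\le\kappa_0$ has positive probability. With
probability at least $(c/K)^K$, this event occurs and the first $K$
stick-breaking fractions lie in $[1/(4K),1/(2K)]$. Then $v_h\ge1/(8K)$, so
$c/N\le a_h\le\alpha$ for $h\le K$, and the density of $V_{Sh}$ is at least
$cx^\alpha/N$ on $(0,2]$. Put $\xi=1/(2N^2)$. Each event
$V_{Sh}\in[w_{Sh},w_{Sh}+\xi]$ has conditional probability at least $N^{-C}$. The
remaining mass of block $S$ is gamma with shape at most $\alpha$, so it is below
$\xi$ with probability at least $N^{-C}$. These events are conditionally
independent. On their intersection each total mass is at most $1+1/N$, so
$W_{Sh}\ge(1-1/N)w_{Sh}$. This gives (C2).

For the common atoms model, (C1) holds by definition. The first $K$ weights of a
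block have joint density
$\alpha^K(1-z_K)^{\alpha-1}\prod_{h<K}(1-z_h)^{-1}$, where the $z_h$ are their
partial sums. On the cube of side $\xi$ with lowest corner
$((1-1/N)w_{Sh})_{h\le K}$ we have $1-z_K\ge1/(2N)$. The density there is at
least $\alpha^K(2N)^{-\alpha}$, and (C2) follows. \qed

\subsection{Two-sided bounds for the marginal likelihood}\label{app:ml}

In Appendices~\ref{app:ml}--\ref{app:main} we assume (C1) and (C2), and all
deterministic statements refer to data satisfying \eqref{eq:window}. Put
\[
R=N^B,\qquad\epsilon=N^{-B-2},\qquad\eta=\epsilon/N,\qquad
\Theta_N=\{U\le N^2,\ \sigma\le1/\eta\},
\]
and $\Theta_N(A)=\{\theta\in\Theta_N:U(\theta)\le A\}$. On $\Theta_N$ we have
$\sigma\ge\sqrt b/N$, $|\mu|\le N^C$ and $k(\cdot\mid\theta)\le CN$. The point
$\theta_*=(0,R)$ belongs to $\Theta_N(1)$, and
\begin{equation}\label{eq:floor}
N^{-1}k(y\mid\theta_*)\ge N\epsilon/5\qquad(|y|\le R).
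\end{equation}
The derivatives of $U$ and $k$ in $\theta$ are polynomially bounded near
$\Theta_N$. We can therefore fix $\zeta=N^{-C}$ such that every square $\square$
of side $\zeta$ containing a point $\theta\in\Theta_N$ satisfies
\begin{equation}\label{eq:square}
\sup_{\theta'\in\square}\|k(\cdot\mid\theta')-k(\cdot\mid\theta)\|_\infty\le\eta,
\qquad N^{-C}e^{-U(\theta)}\le G_0(\square)\le N^Ce^{-U(\theta)} .
\end{equation}

A \emph{configuration} for $\rho$ is a family $\bm H=(H_S)_{S\in\rho}$ of
sub-probability measures on $\Theta_N$. Define
\[
\calL(\bm H)=\sum_{S\in\rho}\sum_{i\in S}\sum_{y\in\bm y_i}\log\big(p_{H_S}(y)+\epsilon\big).
\]
Changing each $p_{H_S}$ by $O(\eta)$ in supremum norm changes $\calL$ by $O(1)$.
For a finite set $\calA$, let $U(\calA)=\sum_{\theta\in\calA}U(\theta)$. If the
$H_S$ have finite supports, let $\calA(\bm H)$ be the union of these supports,
and put
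\[
\Psi(\bm H)=\calL(\bm H)-U(\calA(\bm H)).
\]

The first lemma is a variant of the moment matching of \cite{GV}. It matters
here that the new atoms are chosen among the old ones.

\begin{lemma}\label{lem:thin}
Let $F$ be a sub-probability measure carried by a Borel set $E\subset\Theta_N$.
There is a finitely supported measure $F'$ on $E$, with the same mass, such that
$\|p_F-p_{F'}\|_\infty\le\eta$ and, for every $A\ge1$, $F'$ has at most
$C\ell^2\sqrt A$ atoms in $\Theta_N(A)$.
\end{lemma}
\pf
Divide $\Theta$ into the cells
$\{2^j\le\sigma<2^{j+1},\ m2^j\le\mu<(m+1)2^j\}$, $j,m\in\mathbb Z$. A cell that
meets $\Theta_N(A)$ has one of $O(\ell)$ values of $j$ and has
$|m|\le C\sqrt A$. It suffices to replace the restriction of $F$ to each cell by
$O(\ell)$ atoms, with an error of at most $\eta$ times its mass.

An affine change of variable turns the cell into $\mu\in[0,1)$,
$\sigma\in[1,2)$, and undoing it multiplies densities by at most $CN$. Let
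$\phi_\theta$ be the characteristic function of $k(\cdot\mid\theta)$, and let
$\omega$ be large. Uniformly over the cell, $k(x\mid\theta)=O(e^{-c\omega^2})$
for $|x|>\omega/2$. For $|x|\le\omega/2$, Poisson summation gives
\[
k(x\mid\theta)=\frac1\omega\sum_{|n|\le\omega^2}\phi_\theta(2\pi n/\omega)\,e^{-2\pi\mathrm{i}nx/\omega}+O(e^{-c\omega^2}).
\]
Take $\omega^2$ to be a large multiple of $\ell$. It is then enough to preserve
the mass and the integrals of the $O(\ell)$ functions
$\theta\mapsto\phi_\theta(2\pi n/\omega)$. The mean of a bounded random vector
lies in the convex hull of its values on any set of full probability. By
Carath\'eodory's theorem, $O(\ell)$ points of $E$ in the cell suffice. \qed

\begin{lemma}\label{lem:upper}
There is an integer $K_N\le CN^{1/3}\ell^2$ such that the following holds for
every $\rho$. There is a set $\calN_\rho$ of configurations, not depending on the
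data, with $\log|\calN_\rho|\le Cr_N$ and $|\calA(\bm H)|\le K_N$ for
$\bm H\in\calN_\rho$. For each $\bm H\in\calN_\rho$ there is an event
$E_{\bm H}$ on which $\max_S\|p_{F_S}-p_{H_S}\|_\infty\le\epsilon$. With
$E_\infty$ denoting the complement of the union of these events,
\[
\int_{E_{\bm H}}L\,d\Pi_\rho\le e^{\Psi(\bm H)+Cr_N},\qquad
\int_{E_\infty}L\,d\Pi_\rho\le e^{-N\ell^2/5}.
\]
\end{lemma}
\pf
Cover $\Theta_N$ by $M\le N^C$ disjoint squares of side $\zeta$, each meeting
$\Theta_N$, and choose a grid point of $\Theta_N$ in each. Put $\xi=\eta/(NM)$
and $\bar F=\sum_SF_S$. Let $\mathcal M$ be the set of configurations on the grid
whose weights are multiples of $\xi$ and which have at most $C\ell^2N^{1/3}$
atoms in $\Theta_N(N^{2/3})$; here $C$ is $I$ times the constant of
Lemma~\ref{lem:thin}. For $\bm H\in\mathcal M$, let $E_{\bm H}$ be the event that
$\max_S\|p_{F_S}-p_{H_S}\|_\infty\le\epsilon$ and that $\bar F$ gives mass at
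least $\xi$ to the square of every point of $\calA(\bm H)$.

These events cover $E_0=\{\int_{U>N^2}\sigma^{-1}d\bar F\le\eta\}$. To see this,
apply five operations to each $F_S$: discard the mass outside $\Theta_N$; move
the mass of each square to its grid point; discard atoms of weight below $\xi$;
apply Lemma~\ref{lem:thin} with $E$ the set of remaining atoms; and round the
weights down to multiples of $\xi$. On $E_0$ each operation changes the density
by $O(\eta)=o(\epsilon)$. Also, by Markov's inequality,
\[
\Pi_\rho(E_0^c)\le I\eta^{-1}e^{-N^2/2}\int\sigma^{-1}e^{U/2}dG_0\le e^{-N^2/3}.
\]

Let $\bm H\in\mathcal M$, and put $K=|\calA(\bm H)|$ and $u=U(\calA(\bm H))$.
Then
\begin{equation}\label{eq:count}
K\le C\ell^2N^{1/3}+uN^{-2/3}.
\end{equation}
Let $\square_1,\ldots,\square_K$ be the squares of the points of $\calA(\bm H)$.
They are disjoint, so only terms with distinct atoms survive when
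$\prod_h\bar F(\square_h)$ is expanded using (C1). Together with
\eqref{eq:square}, this gives
\begin{equation}\label{eq:priorE}
\Pi_\rho(E_{\bm H})\le\xi^{-K}\,\E\prod_{h\le K}\bar F(\square_h)
\le(I/\xi)^K\prod_{h\le K}G_0(\square_h)\le N^{CK}e^{-u}.
\end{equation}
At most $N^{CK}$ members of $\mathcal M$ have exactly $K$ atoms. Let
$\calN_\rho$ consist of the members with $u\le N\ell^2$. The bounds on $K_N$ and
$|\calN_\rho|$ follow from \eqref{eq:count}. The first integral bound follows
from \eqref{eq:priorE}, because $L\le e^{\calL(\bm H)}$ on $E_{\bm H}$.

If $u>N\ell^2$, then \eqref{eq:count} gives $u\ge cKN^{2/3}$. Hence
\[
\Pi_\rho(E_\infty)\le e^{-N^2/3}+e^{-N\ell^2/2}\sum_{K\ge1}N^{CK}e^{-cKN^{2/3}}\le e^{-N\ell^2/2}.
\]
Finally, $L\le(\int\sigma^{-1}d\bar F)^N$, so Jensen's inequality gives
$\int L^2d\Pi_\rho\le I^{2N}\int\sigma^{-2N}dG_0\le e^{CN\ell}$. The second
integral bound follows by the Cauchy--Schwarz inequality. \qed

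\begin{lemma}\label{lem:lower}
Let $\calA\subset\Theta_N$ have at most $K_N$ points, and let
$1\le A\le N^{2/3}$. Every configuration $\bm H$ for $\rho$ that is carried by
$\calA\cup\Theta_N(A)$ satisfies
\[
\log m_\rho\ge\calL(\bm H)-U(\calA)-C(r_N+A^{3/2}\ell^2).
\]
\end{lemma}
\pf
Apply Lemma~\ref{lem:thin} to the part of each $H_S$ outside $\calA$. This
changes $\calL$ by $O(1)$, and we keep the notation $\bm H$ for the result. The
measures $(1-1/N)H_S+\delta_{\theta_*}/N$ can now be written as
$\sum_{h\le K}w_{Sh}\delta_{\theta_h}$, where
\[
K\le CN^{1/3}\ell^2,\qquad\sum_{h\le K}U(\theta_h)\le U(\calA)+CA^{3/2}\ell^2 .
\]
Consider the event in (C2), together with the event that each $\vartheta_h$,
$h\le K$, lies in a fixed square of side $\zeta$ containing $\theta_h$. By (C1),
(C2) and \eqref{eq:square}, the intersection has prior probability at least
$N^{-CK}\exp(-\sum_hU(\theta_h))$. On it, \eqref{eq:floor} gives, for
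$|y|\le R$,
\[
p_{F_S}(y)\ge(1-N^{-1})\big\{(1-N^{-1})p_{H_S}(y)+N\epsilon/5-\eta\big\}
\ge(1-N^{-1})^2\big(p_{H_S}(y)+\epsilon\big).
\]
Thus $L\ge ce^{\calL(\bm H)}$ there, and the lemma follows. \qed

\medskip
Taking $\bm H=0$ shows that $m_\rho\ge e^{-CN\ell}$. The last two lemmas
therefore give
\begin{equation}\label{eq:laplace}
\Pi_\rho(E_\infty\mid\bm y)\le e^{-N},\qquad
\Big|\log m_\rho-\max_{\bm H\in\calN_\rho}\Psi(\bm H)\Big|\le Cr_N .
\end{equation}

\subsection{Near-maximizers are close to the data}\label{app:track}

Let $\calF$ be the class of Lipschitz functions with $|f|\le1$ and
$|f'(x)|\le(1+x^2)^{-1/2}$. It contains the functions in \eqref{eq:dual}. For
$f\in\calF$ and all $y,\mu$,
\begin{equation}\label{eq:lip}
|f(y)-f(\mu)|\le4|y-\mu|(1+\mu^2)^{-1/2}.
\end{equation}
Indeed, use the bound on $f'$ if $|y-\mu|\le\frac12(1+\mu^2)^{1/2}$, and the
bound on $f$ otherwise.

\medskip\noindent\textbf{The stopping construction.}
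Let $H$ be a sub-probability measure on a finite set $\calA\subset\Theta_N$, and
put $p=p_H$. Let $\Q$ be the product of $H$ and Wiener measure, with coordinates
$\theta=(\mu,\sigma)$ and $(X_t)_{t\ge0}$. We also write $\Q$ for integration
with respect to this measure. Put
\[
Y=\mu+X_{\sigma^2},\qquad\theta(t)=\big(\mu+X_t,\sqrt{\sigma^2-t}\,\big),\quad0\le t<\sigma^2 .
\]
Then $Y$ has density $p$. The process $U(\theta(t))$ is continuous and tends to
infinity as $t\uparrow\sigma^2$. Let $j_N$ be the largest integer with
$4^{j_N}\le N^{2/3}$. For $0\le j\le j_N$ define
\[
T_j=\inf\{t\ge0:U(\theta(t))\ge4^j\},\qquad\theta_j=(\mu_j,\sigma_j)=\theta(T_j).
\]
Either $\theta_j=\theta$ or $U(\theta_j)=4^j$, so
\begin{equation}\label{eq:support}
\theta_j\in\calA\cup\Theta_N(4^j).
\end{equation}
Let $\calG_j$ be the $\sigma$-field generated by $\theta$ and the path up to time
$T_j$. These $\sigma$-fields increase with $j$. By the strong Markov property,
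$Y$ has conditional density $k(\cdot\mid\theta_j)$ given $\calG_j$. For a bounded
$\calG_j$-measurable $Z$, it follows that
\[
p^Z(y)=\Q\big[Z\,k(y\mid\theta_j)\big]
\]
is the unique continuous density of the signed measure $\Q[Z;\,Y\in\cdot\,]$. In
particular, $p^Z$ does not depend on which such $j$ is used, it is linear in $Z$,
and $p^1=p$. Moreover,
\begin{equation}\label{eq:pZ}
|p^Z|\le\|Z\|_\infty\,p,\qquad|p^Z|\le CN\,\Q|Z| .
\end{equation}

Since $U(\theta_j)\ge4^j$, we have $\sigma_j\le C2^{-j}(1+\mu_j^2)^{1/2}$. So
\eqref{eq:lip} yields
\begin{equation}\label{eq:osc}
|f(y)-f(\mu_j)|\le C2^{-j}|y-\mu_j|/\sigma_j\qquad(f\in\calF,\ y\in\R).
\end{equation}
If $|y-\mu_j|/\sigma_j$ exceeds a large multiple of $\sqrt\ell$, then
$k(y\mid\theta_j)\le\eta/2$. Using this fact on that event and \eqref{eq:osc} on
its complement, we obtain
\begin{equation}\label{eq:mult}
\big|f(y)p(y)-p^{f(\mu_j)}(y)\big|\le C2^{-j}\sqrt\ell\,p(y)+\eta\qquad(f\in\calF,\ y\in\R).
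\end{equation}

The next proof uses an approximate form of the first-order conditions for
mixture likelihoods \citep{Lindsay}, once at each level $j$.

\begin{lemma}\label{lem:track}
Let $\bm H$ be a finitely supported configuration for $\rho$ with
$|\calA(\bm H)|\le K_N$, and put $\Delta=r_N+(\log m_\rho-\Psi(\bm H))_+$. Then
\[
\Big|\Phat_Sf-\int f\,p_{H_S}\Big|\le C\sqrt{\ell\Delta/N}\qquad(S\in\rho,\ f\in\calF).
\]
\end{lemma}
\pf
Apply the construction with $H=H_S$ and $\calA=\calA(\bm H)$. Let $H'$ be any
sub-probability measure on $\calA\cup\Theta_N(4^j)$, with $j\le j_N$. Replace
$H_S$ by $H'$ and apply Lemma~\ref{lem:lower}. Since $S$ contains at least
$\lambda_0N$ observations,
\begin{equation}\label{eq:gain}
\Phat_S\log\frac{p_{H'}+\epsilon}{p+\epsilon}\le C\,\frac{\Delta+8^j\ell^2}N .
\end{equation}

\emph{Step 1: the term $\epsilon$ has little effect.}
Let $e_0=\Phat_S[\epsilon/(p+\epsilon)]$. Take $j=0$ and
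$H'=(1-1/N)H+\delta_{\theta_*}/N$. By \eqref{eq:floor},
$p_{H'}+\epsilon\ge(1-1/N)(p+2\epsilon)$ at the data, so the left side of
\eqref{eq:gain} is at least $e_0/2-2/N$. Thus $e_0\le C\Delta/N$. As $e_0\le1$,
also $e_0\le C\sqrt{\Delta/N}$.

\emph{Step 2: reweighting the stopped paths.}
Define the linear functional
\[
D(Z)=\Phat_S\Big[\frac{p^Z}{p+\epsilon}\Big]-\Q Z .
\]
We claim that, if $Z$ is $\calG_j$-measurable and $|Z|\le1$, then
\begin{equation}\label{eq:D}
|D(Z)|\le C\sqrt{(\Delta+8^j\ell^2)/N}.
\end{equation}
Put $z=\Q Z$ and $x=(p^Z+\epsilon z)/(p+\epsilon)$, so that $|x|\le1$. For
$|t|\le1/2$, let $H'$ be the image under $\theta_j$ of the measure with density
$(1+tZ)/(1+tz)$ with respect to $\Q$. Its mass is at most one, and
\eqref{eq:support} shows that \eqref{eq:gain} applies. We have
\[
\log\frac{p_{H'}+\epsilon}{p+\epsilon}=\log\frac{1+tx}{1+tz}\ge t(x-z)-t^2 .
\]
The choice $t=(\Phat_Sx-z)/4$ gives
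$(\Phat_Sx-z)^2\le C(\Delta+8^j\ell^2)/N$. Since $\Phat_Sx-z=D(Z)+ze_0$, Step~1
yields \eqref{eq:D}.

\emph{Step 3: summing over levels.}
Let $Z_0=f(\mu_0)$ and $Z_j=f(\mu_j)-f(\mu_{j-1})$ for $j\ge1$. Each
$(Y-\mu_j)/\sigma_j$ is conditionally standard normal. By \eqref{eq:osc} at
$y=Y$, for levels $j$ and $j-1$, we can choose $C_1$ such that
\[
\Q\big(|Z_j|>C_12^{-j}\sqrt\ell\,\big)\le\eta/N .
\]
By \eqref{eq:pZ}, the part of $Z_j$ on this event contributes $O(1/N)$ to
$D(Z_j)$. Apply \eqref{eq:D} to the rest of $Z_j$, rescaled, and sum over $j$:
\[
|D(f(\mu_{j_N}))|\le\frac{C\ell}N+C\sqrt{\frac\ell N}\sum_{j=0}^{j_N}2^{-j}\big(\sqrt\Delta+2^{3j/2}\ell\big)
\le C\sqrt{\ell\Delta/N}.
\]
The last inequality holds because $2^{j_N}\ell^2\le r_N\le\Delta$. Finally,
\eqref{eq:mult} and \eqref{eq:osc} give
\[
\Big|\Phat_Sf-\Phat_S\Big[\frac{p^{f(\mu_{j_N})}}{p+\epsilon}\Big]\Big|\le e_0+C2^{-j_N}\sqrt\ell+\frac1N,
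\qquad\Big|\int fp-\Q f(\mu_{j_N})\Big|\le C2^{-j_N}.
\]
Since $2^{-j_N}\le2N^{-1/3}\le2\sqrt{\Delta/N}$, the lemma follows. \qed

\subsection{The consistency results}\label{app:main}

\proofof{Theorem \ref{thm:contr}}
Let $\chi$ equal one on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in
between. If $f$ is as in \eqref{eq:dual}, then $f\chi/4\in\calF$. On $E_{\bm H}$,
Lemma~\ref{lem:track} gives
\[
\Phat_Sf=\Phat_S(f\chi)\le\int f\chi\,p_{H_S}+C\sqrt{\ell\Delta/N}
\le\int f\,p_{F_S}+4R\epsilon+C\sqrt{\ell\Delta/N}.
\]
Since $R\epsilon=N^{-2}$, we have $d(p_{F_S},\Phat_S)\le C\sqrt{\ell\Delta/N}$ on
$E_{\bm H}$. Thus, if $E_{\bm H}$ meets the event in \eqref{eq:contr}, then
$\Delta\ge cNt^2/\ell$. We may assume that $cNt^2/\ell>r_N$, since otherwise
\eqref{eq:contr} is trivial. Then $\Psi(\bm H)\le\log m_\rho+r_N-cNt^2/\ell$.
Summing the bound of Lemma~\ref{lem:upper} over these $\bm H$ and adding
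$\Pi_\rho(E_\infty\mid\bm y)\le e^{-N}$ proves \eqref{eq:contr}.

For \eqref{eq:lowerrate}, divide $[0,1]$ into $5K_N$ equal intervals and let
$P^{(N)}$ be uniform on their midpoints. Fix $\bm H\in\calN_\rho$. Call an
interval free if its interior contains the mean of no atom of $\bm H$. Let $f$ be
the symmetric tent function of height one on each free interval, and zero
elsewhere. Then $P^{(N)}f\ge4/5$. On a free interval each component of $p_{H_S}$
is monotone, so it is a positive mixture of indicators of initial or final
segments. The average of a tent over such a segment is at most
$2-\sqrt2<3/5$. Hence $\int fp_{F_S}\le3/5+\epsilon$ on $E_{\bm H}$. Since
$cf/K_N$ is admissible in \eqref{eq:dual}, we get $d(p_{F_S},P^{(N)})>c/K_N$
outside $E_\infty$. \qed

\proofof{Theorem \ref{thm:BF}}
(a) Let $\bm H$ maximize $\Psi$ over $\calN_\rho$. Setting $H'_i=H_S$ for
$i\in S$ defines a configuration for the partition into singletons with the same
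atoms and the same value of $\Psi$. By \eqref{eq:laplace} and
Lemma~\ref{lem:lower},
\[
-Cr_N\le\log m_*-\Psi(\bm H')\le\log(m_*/m_\rho)+Cr_N .
\]
So Lemma~\ref{lem:track} applies to $\bm H'$ with
$\Delta\le\log(m_*/m_\rho)+Cr_N$. For $i,i'\in S$ and $f\in\calF$, both
$\Phat_if$ and $\Phat_{i'}f$ are within $C\sqrt{\ell\Delta/N}$ of
$\int fp_{H_S}$. Thus $\delta_\rho^2\le C\ell\Delta/N$, which is (a).

\medskip\noindent
(b) We prove a more general bound. Let the $P_i$ be arbitrary. For each block
choose a probability measure $Q_S$ with $P_i\ll Q_S$ for $i\in S$, and put
$\Lambda=\sum_S\sum_{i\in S}\sum_{y\in\bm y_i}\log(dP_i/dQ_S)(y)$. Then
\begin{equation}\label{eq:evalue}
\Pp\big(\text{\eqref{eq:window} holds and }\log(m_*/m_\rho)\ge Cr_N+\Lambda+x\big)\le e^{-x}.
\end{equation}
Part (b) is the case $Q_S=P_i$, in which $\Lambda=0$.

Let $\calN_*$ be the set in Lemma~\ref{lem:upper} for the partition into
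singletons, and let $N_S=\sum_{i\in S}N_i$. For $\bm H\in\calN_*$ define the
pooled configuration $\bar H_S=\sum_{i\in S}(N_i/N_S)H_i$, which has the same
atoms. By \eqref{eq:laplace} and Lemma~\ref{lem:lower}, under \eqref{eq:window},
\[
m_*/m_\rho\le e^{Cr_N}V,\qquad V=\sum_{\bm H\in\calN_*}e^{\calL(\bm H)-\calL(\bar{\bm H})}.
\]
Each summand of $V$ equals $\prod_i\prod_{y\in\bm y_i}x_i(y)$, where
$x_i=(p_{H_i}+\epsilon)/(p_{\bar H_S}+\epsilon)$ for $i\in S$. Note that
$\sum_{i\in S}(N_i/N_S)x_i\equiv1$. If the observations in each block were drawn
from $Q_S$, the summand would have mean
$\prod_S\prod_{i\in S}(Q_Sx_i)^{N_i}\le1$, by the inequality between arithmetic
and geometric means. This is the $k$-sample e-variable of \cite{TLG}. A change of
measure gives $\E[Ve^{-\Lambda}]\le|\calN_*|\le e^{Cr_N}$, and Markov's
inequality proves \eqref{eq:evalue}.

\medskip\noindent
(c) Use \eqref{eq:evalue} with $Q_S=\bar P_S$ and $x=2\ell$. By the strong law of
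large numbers, $\Lambda/N\to J_\rho$. The Borel--Cantelli lemma then gives
$\limsup N^{-1}\log(m_*/m_\rho)\le J_\rho$ almost surely.

For the reverse inequality, fix $0<\delta<1/I$ and Lipschitz functions
$f_i\ge\delta$, constant outside a compact set, with $\sum_{i\in S}f_i\equiv1$
for each $S$. Each $f_i$ is a constant multiple of a member of $\calF$. Let
$\bm H$ maximize $\Psi$ over $\calN_\rho$. Apply the stopping construction to
$H_S$, at the largest level $j$ with $4^j\le N^{1/3}$. For $i\in S$ put
\[
z_i=\Q f_i(\mu_j)+\{1-H_S(\Theta)\}/|S| ,
\]
so that $z_i\ge\delta$ and $\sum_{i\in S}z_i=1$. Let $H_i^\circ$ be the image
under $\theta_j$ of the measure with density $f_i(\mu_j)/z_i$ with respect to
$\Q$, and let $H_i'=(1-1/N)H_i^\circ+\delta_{\theta_*}/N$. By \eqref{eq:mult} and
\eqref{eq:floor}, uniformly for $|y|\le R$,
\[
p_{H_i'}(y)\ge(1-o(1))\,\frac{f_i(y)}{z_i}\,\big(p_{H_S}(y)+\epsilon\big).
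\]
Apply Lemma~\ref{lem:lower} to $\bm H'$, with $\calA=\calA(\bm H)$ and
$A=N^{1/3}$. Together with \eqref{eq:laplace}, it gives
\[
\log(m_*/m_\rho)\ge\sum_iN_i\big(\Phat_i\log f_i-\log z_i\big)-o(N).
\]
Now $\sum_{i\in S}N_i\log z_i\le\sum_{i\in S}N_i\log(N_i/N_S)$. So, almost surely,
\begin{equation}\label{eq:liminf}
\liminf N^{-1}\log(m_*/m_\rho)\ge\sum_S\sum_{i\in S}\lambda_i\int\log(\lambda_Sf_i/\lambda_i)\,dP_i .
\end{equation}
The right side equals $J_\rho$ at
$f_i^*=(\lambda_i/\lambda_S)\,dP_i/d\bar P_S$. It is at least
$J_\rho+\log(1-I\delta)$ at $f_i^\delta=(1-|S|\delta)f_i^*+\delta$. The vector
$(f_i^\delta)_{i\in S}$ takes values in the convex set
$\{x:x_i\ge\delta,\ \sum_ix_i=1\}$, on which the logarithms are Lipschitz.
Approximate this vector in $L^1(\bar P_S)$ by compactly supported Lipschitz maps,
and compose them with the nearest-point projection onto that set. The resulting
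functions are admissible in \eqref{eq:liminf}, and they still converge to
$f^\delta$. Letting $\delta\downarrow0$ gives a countable family of admissible
choices along which the right side of \eqref{eq:liminf} approaches $J_\rho$. \qed

\proofof{Theorem \ref{thm:rep}}
We have $Nt_N^2/\ell=t_N^{-\tau}=s_N$, and $r_N=o(s_N)$ because $\tau>1$.

We begin with (b). Suppose that distinct populations are at distance at least
$Mt_N$, where $M\ge5$ will be chosen below. Consider the event on which
\eqref{eq:window} holds, $d(\Phat_i,P_i)\le t_N$ for all $i$, and
$m_*\le e^{Cr_N}m_{\rho_0}$. Use the Dvoretzky--Kiefer--Wolfowitz inequality, and
Theorem~\ref{thm:BF}(b) with $x=r_N$. They show that this event fails with
probability at most
\[
M_qN^{-2}+2Ie^{-2\lambda_0Nt_N^2}+e^{-r_N}\le(M_q+1)N^{-2}.
\]
On the event, Theorems~\ref{thm:BF}(a) and~\ref{thm:contr} give, for every $\rho$
and $S\in\rho$,
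\begin{equation}\label{eq:two}
\frac{m_\rho}{m_{\rho_0}}\le e^{Cr_N-cN\delta_\rho^2/\ell},\qquad
\Pi_\rho\big(d(p_{F_S},\Phat_S)\ge t_N\mid\bm y\big)\le e^{-cs_N}.
\end{equation}
If $S$ is homogeneous and $i\in S$, then $d(\Phat_S,P_i)\le t_N$ by convexity.

Under $\Pi_{\rho_0}(\cdot\mid\bm y)$, with probability at least $1/2$, all the
distances in \eqref{eq:rep} are therefore at least $(M-4)t_N$. Hence
\[
\Gamma_{\rho_0}\ge\tfrac12\exp\{-\beta I^2(M-4)^{-\tau}s_N\}.
\]
Now let $\rho\ne\rho_0$. If a block of $\rho$ contains two different populations,
then $\delta_\rho\ge(M-2)t_N\ge t_N$, while $\Gamma_\rho\le1$. Otherwise $\rho$
strictly refines $\rho_0$, so two of its blocks have the same true distribution.
Then \eqref{eq:two} gives $\Gamma_\rho\le g(4t_N)+2e^{-cs_N}$. In both cases
\[
m_\rho\Gamma_\rho\le3\,m_{\rho_0}\,e^{Cr_N-c_2s_N},
\]
where $c_2>0$ does not depend on $M$. Choose $M$ such that
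$\beta I^2(M-4)^{-\tau}\le c_2/2$. Summing \eqref{eq:post} over the finitely many
partitions proves (b).

Fixed distributions satisfy the separation condition for all large $N$, so (a)
follows from (b) and the Borel--Cantelli lemma.

For (c), let $Q_0,Q_1$ be two different normal laws, let $Q=(Q_0+Q_1)/2$, and put
$u=t_N/\ell$. Take $P_1^{(N)}=Q+u(Q_0-Q_1)$ and $P_2^{(N)}=Q-u(Q_0-Q_1)$. Their
distance is $2u\,d(Q_0,Q_1)$. Apply \eqref{eq:evalue} with $Q_S=Q$. Since
$|dP_i^{(N)}/dQ-1|\le2u$, we have
$\E e^\Lambda\le(1+4u^2)^N\le e^{4s_N/\ell}$. Hence, with probability tending to
one,
\[
\log(m_*/m_{\{\{1,2\}\}})\le Cr_N+4s_N/\ell+2\ell=o(s_N).
\]
As above, with probability tending to one, the partition into singletons has
$\Gamma\le g(5t_N)+2e^{-cs_N}$. The one-block partition has $\Gamma=1$, and (c)
follows from \eqref{eq:post}. \qed

\subsection{The inconsistency results}\label{app:neg}

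\proofof{Theorem \ref{thm:ndp}}
For $\kappa=1$ we have $BF_{12}=m(\bm y_1,\bm y_2)/\{m(\bm y_1)m(\bm y_2)\}$,
where $m$ is the marginal likelihood of a single DP mixture. The results of
Appendix~\ref{app:ml} apply to $m$, with $I=1$. Consider $n$ observations that
take finitely many fixed values $x_s$, with multiplicities $n_s$ such that each
$n_s/n$ has a positive limit. Put $u_s=b+\nu x_s^2$. We claim that
\begin{equation}\label{eq:Phi}
\log m=\Phi+o(n),\qquad
\Phi=\sum_sn_s\Big\{\log\frac{n_s}n+\frac12\log\frac{n_s}{4\pi eu_s}\Big\}.
\end{equation}
The lower bound follows from Lemma~\ref{lem:lower}, applied to the measure with
weight $n_s/n$ at $(x_s,\sqrt{2u_s/n_s})$.

For the upper bound we use \eqref{eq:laplace}. Fix $\delta>0$ smaller than half
of every gap between the $x_s$, and let $H$ be a finitely supported
sub-probability measure. Let $w_s$ be the total weight of its atoms with
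$|\mu-x_s|<\delta$, and let $\sigma_s$ be the smallest scale among them, with
$\sigma_s=\infty$ if there are none. Put $z_s=w_s/(\sqrt{2\pi}\sigma_s)$ and
$u_s'=\inf_{|\mu-x_s|<\delta}(b+\nu\mu^2)$. A normal density is at most
$1/\delta$ at distance $\delta$ or more from its mean. So, with
$C_\delta=1+1/\delta$,
\[
\Psi(H)\le\sum_s\big\{n_s\log(C_\delta+z_s)-u_s'/\sigma_s^2\big\}.
\]
If $z_s\ge C_\delta/\delta$, maximizing over $\sigma_s$ shows that the $s$th term
is at most
\[
n_s\Big\{\delta+\log w_s+\frac12\log\frac{n_s}{4\pi eu_s'}\Big\}.
\]
Otherwise the term is at most a constant, depending on $\delta$, times $n$. If
the second case occurs for some $s$, then
$\Psi(H)\le\frac12(n-n_s)\log n+O(n)$. This is below $\Phi=\frac12n\log n+O(n)$
for large $n$. If it does not occur, use
$\sum_sn_s\log w_s\le\sum_sn_s\log(n_s/n)$. Letting $n\to\infty$ and then
$\delta\downarrow0$ proves \eqref{eq:Phi}.

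Almost surely, \eqref{eq:Phi} applies to each sample and to the pooled sample.
The terms containing $u_s$ or $\log N$ cancel in $\log BF_{12}$. With
$v_{is}=\lambda_iP_i(\{x_s\})$ and $v_s=v_{1s}+v_{2s}$, we obtain
\[
N^{-1}\log BF_{12}\to\frac32\sum_s\Big(v_s\log v_s-\sum_{i}v_{is}\log v_{is}\Big)-\mathcal E
=\frac32(\mathcal E-J)-\mathcal E .
\]
By \eqref{eq:post}, repulsion can only increase the posterior odds of
homogeneity. \qed

\proofof{Proposition \ref{prop:point}}
Let $N_1=N_2=n$, and define
\[
\varphi(m)=\int k(0\mid\theta)^m\,G_0(d\theta)
=(2\pi b)^{-m/2}\Big(1+\frac m{2\nu}\Big)^{-1/2}\frac{\Gamma(a+m/2)}{\Gamma(a)} .
\]
By (C1), each marginal likelihood is the prior mean of $\prod_h\varphi(n_h)$,
where $n_h$ counts the observations allocated to atom $h$. The sequence $\varphi$
is log-convex and $\varphi(0)=1$. So, if two or more atoms are used, the product
is at most $\varphi(1)\varphi(N-1)=O(N^{-1/2})\varphi(N)$. Therefore
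\[
BF_{12}=\frac{\pi_1+O(N^{-1/2})}{\pi_2+O(N^{-1/2})},
\]
where $\pi_1$ and $\pi_2$ are the prior probabilities that a single atom is used,
under one block and under two blocks respectively.

Let $w_h=(1-\kappa)v_h$, where the $v_h$ are the weights of $\widetilde G$. Given
these, the weight of the $h$th shared atom in a block is
$Beta(\alpha w_h,\alpha(1-w_h))$. Its $m$th moment is $\psi_m(w_h)$, where
$\psi_m(w)=(\alpha w)_m/(\alpha)_m$ in rising factorial notation. Private atoms
contribute only under one block, and then at most
$\alpha(N-1)!/(\alpha)_N=O(N^{-\alpha})$. Thus
\[
\pi_1=\E\sum_h\psi_{2n}(w_h)+O(N^{-\alpha}),\qquad\pi_2=\E\sum_h\psi_n(w_h)^2 .
\]
For $w\le1/2$ we have $\psi_m(w)\le Cwm^{-\alpha/2}$, so these terms contribute
$O(n^{-\alpha/2})$ in total. Uniformly for $w\in[1/2,1]$,
$\psi_m(w)\sim m^{-\alpha(1-w)}\Gamma(\alpha)/\Gamma(\alpha w)$.

The weights $v_h$ have mean intensity $\gamma v^{-1}(1-v)^{\gamma-1}dv$, and they
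are independent of $\kappa$. Hence the expected number of $h$ with $1-w_h\le t$
is asymptotic to a positive multiple of $t^{a_\kappa+\gamma}$ as $t\downarrow0$.
The Abelian theorem for Laplace transforms now gives, with the same constant
$C'>0$,
\[
\pi_1\sim C'(\alpha\log2n)^{-a_\kappa-\gamma},\qquad
\pi_2\sim C'(2\alpha\log n)^{-a_\kappa-\gamma}.
\]
Both dominate the polynomial error terms, and their ratio tends to
$2^{a_\kappa+\gamma}$. \qed

\end{document}
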